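\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hK}{\widehat{K}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf Bilateral Equivalents of Nonlinear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network containing diodes may respond at its terminals in a perfectly
sign-symmetric way. This paper asks whether such a response can always be
produced by resistors that are sign-symmetric themselves. On any bounded range
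of voltages this can be done to arbitrary accuracy for all networks with three
terminals, and exactly for circular planar networks with staircase
characteristics and any number of terminals. For diode bridges with four or more
terminals it cannot be done, even approximately.
\end{abstract}

\section{Introduction}

Suppose a network of nonlinear resistors is enclosed in a box, and only some of
its nodes (the `boundary' nodes, as opposed to the `central' ones) can be reached
from outside. One prescribes the potentials at these nodes and measures the
currents. A resistor is called \emph{bilateral} if its current is an odd function
of its voltage, so that it does not matter which way round it is connected. If
all resistors in the box are bilateral, then reversing the signs of the boundary
potentials reverses the signs of the boundary currents. However, the same
symmetry may be observed when the box contains diodes. In their work on nonlinear
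Kron reduction, van der Schaft, Besselink and Huijzer \cite{SBH} point out that a
nonlinear network depends on the orientation of its edges. They illustrate this
by two diodes $I=e^V-1$ in series. For opposite orientations the effective
characteristic is $I=\tanh(V/2)$, which is that of a single bilateral resistor.
The example suggests the following question.
\begin{quote}
\emph{If the boundary behaviour of a network is symmetric under a change of sign,
is there a network of bilateral resistors with the same boundary behaviour? Or
can a symmetric behaviour still prove that there are diodes in the box?}
\end{quote}
With two boundary nodes, Kron reduction to a single edge settles the matter. With
more boundary nodes the reduction of \cite{SBH} needs additional hypotheses. Nor
does it help to replace every characteristic by its odd part: in the example this
produces $\sinh(V/2)$. In general a new graph has to be found.

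Symmetries of nonlinear multiterminal resistors were studied systematically in
\cite{CV}, and synthesis with the help of ideal transformers in \cite{CC}; no
transformers are allowed here. Johnson \cite{Jo} showed that on a critical
circular planar graph, bijective characteristics through the origin are
determined by the boundary behaviour. Such a network can therefore be symmetric
only if it is already bilateral. The results closest to ours come from
combinatorics. Hives, which are a discrete counterpart of three-terminal
behaviours, are realized by weighted planar networks \cite{APS}, and so are all
positive tropical Pl\"ucker vectors \cite{SW,ALS}. These realizations consist of
\emph{one-way} edges, also when the data are symmetric. Undirected realizations
are known for the much simpler data consisting of the shortest path distances
between the boundary nodes; see e.g.\ \cite{CO}. The question above does not seem
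to have been considered.

In this paper it is shown that the answer depends on the number of boundary nodes
and on planarity. Every symmetric circular planar network with staircase
characteristics has, on any bounded range of voltages, an exact bilateral
equivalent (Theorem \ref{thm:planar}). Every smooth symmetric network with three
boundary nodes, planar or not, is reproduced on such a range with current error
$\varepsilon$ by $O(\varepsilon^{-2})$ bilateral resistors (Theorem
\ref{thm:three}). On the other hand, the symmetric behaviour of a diode bridge
with $n\geq4$ boundary nodes stays away from all bilateral networks, by a factor
exceeding $n/4$. Moreover, symmetric building blocks with a bounded number of
terminals do not suffice to imitate all these bridges (Theorem \ref{thm:bridge}).

Section \ref{sec2} fixes the setting and constructs the bilateral equivalent.
Section \ref{sec3} applies the construction to smooth networks, and then turns to
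diode bridges. Section \ref{sec4} lists what remains open. The facts about totally
positive matrices on which the construction rests are collected in the Appendix.

\begin{remark}
Two recent lines of work address neighbouring problems. In \cite{KPRS,Ch} it is
proved that three-terminal networks of power-law resistors cannot be replaced by
networks of the same kind and of bounded size; there all resistors are bilateral
from the start. In \cite{WSN} the maps from input potentials to open-circuit
output potentials that monotone networks can approximate are characterized. That
result allows diodes, and it does not prescribe the boundary currents.
\end{remark}

\section{Bilateral equivalents}\label{sec2}

\subsection{Brief recall of nonlinear Kron reduction}

A \emph{network} is a finite connected directed graph with incidence matrix $D$,
together with a convex \emph{co-content} function $G_j:\mR\to\mR$ for each edge,
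and $n\geq2$ boundary nodes, numbered $1,\dots,n$. For a vector $u$ of potentials
at all the nodes, $u_B\in\mR^n$ denotes its boundary part and $y=D^\top u$ the
vector of edge voltages. Define
\begin{equation}\label{K}
K(u):=\sum_j G_j\big((D^\top u)_j\big),\qquad
\hK(z):=\min\{K(u)\mid u_B=z\}.
\end{equation}
As in \cite{SBH}, the minimum is assumed to be attained for every $z$. The
network is \emph{smooth} if every $G_j$ has a continuous and positive second
derivative. In that case the \emph{reduced co-content} $\hK$ is of class $C^2$,
and $\nabla\hK(z)$ is the vector of boundary currents \cite{SBH}.

For any network, $K$ and $\hK$ are convex and invariant under adding multiples of
$\one$. Convexity of the $G_j$ also gives, edge by edge, the \emph{submodular}
inequality
\begin{equation}\label{sub}
K(u\vee u')+K(u\wedge u')\leq K(u)+K(u'),
\end{equation}
where $\vee$ and $\wedge$ denote the componentwise maximum and minimum. Applying
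\eqref{sub} to minimizers shows that $\hK$ is submodular as well. We write
$x^+=x\vee0$, $x^-=(-x)^+$ and $[M]=\{1,\dots,M\}$, and $\one_U$ is the indicator
vector of a set $U$.

\subsection{Symmetric networks and staircase networks}

\begin{definition}
A network is \emph{symmetric} if $\hK(-z)=\hK(z)$ for all $z$, and
\emph{bilateral} if every $G_j$ is even. It is a \emph{staircase network with
step} $\delta>0$ if every $G_j$ is affine between consecutive multiples of
$\delta$. It is \emph{circular planar} if it can be drawn without crossings in a
disc, with the boundary nodes $1,\dots,n$ in this order on the circle.
\end{definition}

Bilateral networks are clearly symmetric. Staircase characteristics are those
obtained from ideal diodes, current sources, and batteries with voltages in
$\delta\mZ$. For such networks \eqref{K} is the dual of a minimum cost flow
problem with costs in $\delta\mZ$.

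We first recall a rounding argument that is standard in discrete convex analysis
\cite{Mu}. For $\tau\in[0,1)$ put
$\langle u\rangle_\tau:=\delta\lfloor u/\delta+\tau\one\rfloor$, componentwise.
Then $\int_0^1\langle u\rangle_\tau\,d\tau=u$. Furthermore, if the difference of
two components of $u$ lies in $[k\delta,(k+1)\delta]$, $k\in\mZ$, then so does
the difference of the rounded components.

\begin{lemma}\label{lem:round}
In a staircase network with step $\delta$, the minimum in \eqref{K} for
$z\in\delta\mZ^n$ is attained with all potentials in $\delta\mZ$. Moreover,
$\hK(z)=\int_0^1\hK(\langle z\rangle_\tau)\,d\tau$ for all $z\in\mR^n$.
\end{lemma}

\begin{proof}
By the two properties of rounding, $K(u)=\int_0^1K(\langle u\rangle_\tau)\,d\tau$.
Let $u$ be a minimizer for $z$. If $z\in\delta\mZ^n$, then all roundings of $u$
have boundary part $z$, and one of them must be a minimizer. For general $z$ we
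get $\hK(z)\geq\int_0^1\hK(\langle z\rangle_\tau)\,d\tau$, and convexity gives the
reverse inequality.
\end{proof}

The next lemma isolates the property that planar networks share with arbitrary
networks on three boundary nodes.

\begin{lemma}\label{lem:arcs}
Consider either a circular planar staircase network with step $\delta$, or any
network with $n\leq3$ and any $\delta>0$. Split the cyclically ordered boundary
nodes into four consecutive, possibly empty, arcs $B_1,\dots,B_4$, and put
$\chi_i:=\delta\one_{B_i}$. Then for all $x\in\delta\mZ^n$
\begin{equation}\label{arcs}
\begin{split}
&\hK(x)+\hK(x+\chi_1+\chi_3)\\
&\quad=\min\big\{\hK(x+\chi_1)+\hK(x+\chi_3),\;\hK(x-\chi_2)+\hK(x-\chi_4)\big\}.
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Put $x':=x+\chi_1+\chi_3=x-\chi_2-\chi_4+\delta\one$. By submodularity and shift
invariance, the left-hand side is at most each of the two sums on the right. If
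one of the arcs is empty, it coincides with one of these sums. This covers the
case $n\leq3$.

In the planar case take minimizers $u,u'$ for $x,x'$ with entries in $\delta\mZ$.
Since $u\wedge u'$ has boundary part $x$, we have $K(u\wedge u')\geq K(u)$. Hence
by \eqref{sub} also $u\vee u'$ is a minimizer for $x'$, and we may assume
$u'\geq u$. Comparing in the same way with the minimizer $u+\delta\one$ for
$x+\delta\one$, we may next replace $u'$ by $u'\wedge(u+\delta\one)$. Thus
$u'=u+\delta\one_U$, where the set $U$ meets the boundary in $B_1\cup B_3$.

By planarity there cannot be both a path from $B_1$ to $B_3$ inside $U$ and a path
from $B_2$ to $B_4$ outside $U$ (orientations being ignored). Suppose the first
does not exist. Then $U$ splits into sets $U_1\supset B_1$ and $U_3\supset B_3$
with no edge between them, and edge by edge
\[
K(u+\delta\one_{U_1})+K(u+\delta\one_{U_3})=K(u)+K(u').
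\]
Hence the first sum on the right of \eqref{arcs} is at most the left-hand side.
If the second path does not exist, split the complement $U^c$ instead, and use
$K(u')=K(u-\delta\one_{U^c})$ to reach the same conclusion for the second sum.
\end{proof}

\subsection{Construction of the bilateral network}

Consider a \emph{symmetric} network of one of the two kinds in Lemma
\ref{lem:arcs}. Fix an integer $N\geq1$, and with it the range of voltages
\begin{equation}\label{Omega}
\Omega:=\{z\in\mR^n\mid |z_{i+1}-z_i|\leq N\delta,\ i=1,\dots,n\},
\qquad z_{n+1}:=z_1 .
\end{equation}
During the construction the unit of voltage is chosen such that $\delta=2$.

Put $M:=nN$. The lattice points of $\Omega$ will be encoded by closed walks of
$2M$ steps $\pm1$. For an $M$-element set $I\subset[2M]$, the set of ascending
steps, define
\[
h_I(p):=2|I\cap[p]|-p,\qquad
z(I):=\big(h_I(0),h_I(2N),\dots,h_I(2(n-1)N)\big).
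\]
The vectors $z(I)$ are exactly the points of $\Omega\cap2\mZ^n$ with $z_1=0$. Let
\[
P(I):=\hK(z(I)).
\]
Since $z(I^c)=-z(I)$, symmetry of the network gives
\begin{equation}\label{comp}
P(I^c)=P(I).
\end{equation}
Next, let $a<b<c<d$ lie outside an $(M-2)$-element set $S$, and abbreviate
$S\cup\{a,b\}$ to $Sab$. Let $B_1,B_2,B_3$ consist of the boundary nodes $i$ whose
position $2(i-1)N$ lies in $[a,b)$, $[b,c)$, $[c,d)$, respectively, and let $B_4$
consist of the others. With $x=z(Sbd)$ one has
\begin{align*}
&z(Sad)=x+\chi_1,\qquad z(Sbc)=x+\chi_3,\qquad z(Sac)=x+\chi_1+\chi_3,\\
&z(Scd)=x-\chi_2,\qquad z(Sab)=x-\chi_4+2\cdot\one .
\end{align*}
Therefore \eqref{arcs} becomes
\begin{equation}\label{pluecker}
P(Sac)+P(Sbd)=\min\{P(Sad)+P(Sbc),\;P(Sab)+P(Scd)\}.
\end{equation}
These are the \emph{positive tropical Pl\"ucker relations} of \cite{SW}.

Now we describe the new graph. Let $L:=M(M-1)/2$ and
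\begin{equation}\label{word}
(i_1,\dots,i_L):=(1;\ 2,1;\ 3,2,1;\ \dots;\ M-1,\dots,1).
\end{equation}
Start with a vertical path having one node on each of the levels $0,\dots,M$, and
call it path $0$. For $k=1,\dots,L$, let $\ell_k$ be the node of path $k-1$ on
level $i_k$, and let $a_k$ and $b_k$ be its neighbours on that path above and
below. Draw a new node $r_k$ on level $i_k$ to the right of $\ell_k$, and join it
to $a_k$ and $b_k$. Path $k$ is path $k-1$ with $\ell_k$ replaced by $r_k$. The
result is a plane graph whose bounded faces are the quadrilaterals
$\ell_ka_kr_kb_k$. Its $M+2L=M^2$ edges will be called \emph{sides}.

Each of the levels $1,\dots,M-1$ occurs in \eqref{word}. So paths $0$ and $L$
share only their end points, and together they form the outer cycle, of length
$2M$. We traverse this cycle from the top node, first down path $0$ and then up
path $L$.

A \emph{height function} is a function $h$ on the nodes that changes by $\pm1$
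along every side. Denote by $I(h)\subset[2M]$ the set of steps of the outer cycle
along which $h$ increases. For $\theta\in\mR^L$ define
\begin{equation}\label{W}
W_\theta(h):=\frac12\sum_{k=1}^L\Big(\theta_k^+\,|h(r_k)-h(\ell_k)|
+\theta_k^-\,|h(a_k)-h(b_k)|\Big).
\end{equation}
This is the co-content of one bilateral edge in each quadrilateral, placed on the
diagonal selected by the sign of $\theta_k$. The main step is the following.

\begin{proposition}\label{prop:main}
If a real function $P$ on the $M$-element subsets of $[2M]$ satisfies \eqref{comp}
and \eqref{pluecker}, then there exist $\theta\in\mR^L$ and $\gamma\in\mR$ such
that for all $I$
\begin{equation}\label{rep}
P(I)=\gamma+\min\{W_\theta(h)\mid h\text{ is a height function with }I(h)=I\}.
\end{equation}
In particular, the set on the right is never empty.
\end{proposition}

\begin{proof}
After subtracting a constant, $P([M])=P([M]^c)=0$. For a positive function $f(t)$
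write $\ord f:=\lim_{t\downarrow0}\ln f(t)/\ln t$, if this limit exists. The order
of a sum is the minimum of the orders, and the order of a product is their sum.
For $J,J'\subset[M]$ of equal size, let $\Delta_{J,J'}$ be the minor with rows $J$
and columns $J'$, and put
\begin{equation}\label{IJ}
I(J,J'):=\{M+1-i\mid i\in[M]\setminus J\}\cup\{M+i\mid i\in J'\}.
\end{equation}
Every $I$ arises from exactly one such pair. By \eqref{pluecker} and Theorem
\ref{thm:SW} there are totally positive $M\times M$ matrices $A=A(t)$ with
\begin{equation}\label{lift}
\ord\Delta_{J,J'}(A)=P(I(J,J')).
\end{equation}
By Lemma \ref{lem:factor} they have a unique factorization
\begin{equation}\label{fact}
A=T\,Q_{i_1}(s_1)H_{i_1}(\beta_1)\cdots Q_{i_L}(s_L)H_{i_L}(\beta_L)
\end{equation}
with positive parameters. Here $T$ and the $H_i(\beta)$ are diagonal, and $Q_i(s)$
is the hyperbolic rotation \eqref{blocks}. By the same lemma, the orders of all
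parameters exist and are determined by the orders of the minors of $A$.

\emph{The diagonal factors have order zero.} Let $\Sigma:=\diag(1,-1,1,\dots)$ and
$A^*:=\Sigma(A^{-1})^\top\Sigma$. Jacobi's formula for the minors of an inverse
gives
\[
\Delta_{J,J'}(A^*)=\Delta_{[M]\setminus J,\,[M]\setminus J'}(A)/\det A .
\]
Thus $A^*$ is totally positive. Complementing $J$ and $J'$ complements $I(J,J')$,
and $\ord\det A=P([M]^c)=0$. So by \eqref{comp} corresponding minors of $A$ and
$A^*$ have the same order, and hence so do corresponding parameters. On the other
hand, the map $A\mapsto A^*$ preserves products, fixes every $Q_i(s)$, and inverts
diagonal matrices. The parameters of $A^*$ are therefore $T^{-1}$, $s_k$ and
$1/\beta_k$. It follows that each $\beta_k$ and each diagonal entry of $T$ has
order zero.

\emph{The rotations produce $W_\theta$.} Put $\theta_k:=\ord s_k$. In the
Cauchy--Binet expansion of a minor of \eqref{fact} all terms are nonnegative, and
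the diagonal factors do not contribute to the orders. Hence
\begin{equation}\label{CB}
P(I(J,J'))=\min\sum_{k=1}^L\ord\Delta_{J_{k-1},J_k}\big(Q_{i_k}(s_k)\big),
\end{equation}
where the minimum is over the sequences $J=J_0,J_1,\dots,J_L=J'$ for which all
these minors are nonzero. Such sequences exist, because $\Delta_{J,J'}(A)>0$. They
are the sequences in which $J_{k-1}$ and $J_k$ have equal size and agree outside
$\{i_k,i_k+1\}$.

These sequences correspond one-to-one to the height functions, taken up to an
additive constant: $J_k$ is the set of $i$ such that $h$ increases from level
$i-1$ to level $i$ along path $k$. Since the outer cycle runs down path $0$ and up
path $L$, we have $I(h)=I(J_0,J_L)$. At the $k$-th quadrilateral there are three
possibilities:
\[
\begin{array}{c|c|c|c}
|h(a_k)-h(b_k)| & |h(r_k)-h(\ell_k)| & \text{minor} & \text{order}\\ \hline
2 & 0 & 1 & 0\\
0 & 0 & \sqrt{1+s_k^2} & -\theta_k^-\\
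0 & 2 & s_k & \theta_k^+-\theta_k^-
\end{array}
\]
In each case the order equals the $k$-th term of \eqref{W}, including the factor
$\frac12$, minus $\theta_k^-$. So \eqref{CB} is \eqref{rep} with
$\gamma=-\sum_k\theta_k^-$.
\end{proof}

It remains to enforce the constraint on $h$ by bilateral edges. Take as boundary
nodes the nodes at positions $0,2N,\dots,2(n-1)N$ of the outer cycle. Let
$\Lambda:=1+\sum_k|\theta_k|$, and define for real potentials $u$
\begin{equation}\label{Kprime}
K'(u):=\gamma+W_\theta(u)+\Lambda\sum_{\text{sides }vv'}\big(|u_v-u_{v'}|-1\big)^+ ,
\end{equation}
the constant $\gamma$ being included in one of the edges. This is a bilateral
circular planar network with at most $M^2+L<\frac32M^2$ edges. Its minima are
attained, since the sides form a connected graph.

Call a node \emph{odd} if its level differs from $M$ by an odd number, and
\emph{even} otherwise. Sides join nodes of different parity, diagonals join nodes
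of equal parity, and the boundary nodes are even. If the potentials of the odd
nodes are measured from $1$ instead of from $0$, then \eqref{Kprime} becomes a
staircase network with step $2$, while $\hK'$ is unchanged. So Lemma
\ref{lem:round} applies. In particular, for $z\in\Omega\cap2\mZ^n$ there is a
minimizer $u$ whose voltage across every side is an odd integer.

If this $u$ were not a height function, then $K'(u)\geq\gamma+2\Lambda$. But a
height function $h$ with boundary part $z$ exists, and it satisfies
$K'(h)\leq\gamma+\sum_k|\theta_k|$. Hence $u$ is a height function, and by
\eqref{rep}
\[
\hK'(z)=\min\{P(I)\mid z(I)=z-z_1\one\}=\hK(z).
\]
Rounding maps $\Omega$ into itself. Returning to the original unit of voltage, the
second part of Lemma \ref{lem:round} therefore yields
\begin{equation}\label{result}
\hK'(z)=\int_0^1\hK(\langle z\rangle_\tau)\,d\tau\qquad\text{for all }z\in\Omega .
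\end{equation}
If the given network is a staircase network, the right-hand side equals $\hK(z)$.
We have thus proved the first main result.

\begin{theorem}\label{thm:planar}
Consider a symmetric circular planar staircase network with step $\delta$ and $n$
boundary nodes. For every $N\geq1$ there is a bilateral circular planar network
with fewer than $\frac32n^2N^2$ edges that has the same reduced co-content on the
range \eqref{Omega}. Up to an additive constant, each of its co-content functions
is a positive multiple of $|y|$ or of $(|y|-\delta/2)^+$.
\end{theorem}

The two kinds of edges are a current limiter, and a current limiter with a dead
zone. Their number does not depend on the size of the given network.

\begin{remark}
The matrices $A(t)$ in the proof need not satisfy $A^*=A$; the symmetry holds only
for the orders. But once $\theta$ is known, the computation \eqref{CB} shows that
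$Q_{i_1}(t^{\theta_1})\cdots Q_{i_L}(t^{\theta_L})$ also satisfies \eqref{lift},
and complementary minors of this matrix are equal. Such products of hyperbolic
rotations are the known parametrization of the positive orthogonal Grassmannian,
which describes planar Ising models \cite{GP}. In that language, Proposition
\ref{prop:main} says that every positive tropical Pl\"ucker vector satisfying
\eqref{comp} lifts to the positive orthogonal Grassmannian.
\end{remark}

\section{Application to smooth resistor and diode networks}\label{sec3}

\subsection{Three boundary nodes}

For $n=3$, formula \eqref{result} was derived without assuming planarity or
staircase characteristics, and $\delta$ is at our disposal. This leads to the
following theorem.

\begin{theorem}\label{thm:three}
Consider a smooth symmetric network with three boundary nodes, and a compact set
$Z\subset\mR^3$. For every $\varepsilon\in(0,1)$ there is a smooth bilateral
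circular planar network, with strongly convex co-content functions, whose boundary
currents differ from those of the given network by at most $\varepsilon$ on $Z$.
It has at most $C\varepsilon^{-2}$ edges, where $C$ depends only on $\hK$ and $Z$.
\end{theorem}

\begin{proof}
Fix $V$ so large that $\Omega=\{z\mid|z_{i+1}-z_i|\leq V,\ i=1,2,3\}$ contains all
points within distance $1$ of $Z$. This set is convex, and compact modulo shifts,
so the Hessian of $\hK$ is bounded on it. Take an integer $N\geq V$ and
$\delta:=V/N$, and construct $K'$ as above. The vectors
$\langle z\rangle_\tau-z$ have mean zero and entries bounded by $\delta$. Hence
\eqref{result} and Taylor's formula give $|\hK'-\hK|\leq C_1\delta^2$ on $\Omega$,
with $C_1>0$ independent of $N$.

To smooth the edges, write
$(|y|-\frac\delta2)^+=\frac12(|y-\frac\delta2|+|y+\frac\delta2|-\delta)$. Then
replace each absolute value $|x|$ in $K'$ by $\sqrt{x^2+\eta^2}$, and add
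$\eta y^2$ on every edge. The new co-content functions are even, smooth and
strongly convex, and their sum $K_\eta$ decreases to $K'$ as $\eta\downarrow0$.
Thus $\hK_\eta$ decreases to $\hK'$, uniformly on $\Omega$ by Dini's theorem.
Choose $\eta$ such that $|\hK_\eta-\hK|\leq2C_1\delta^2$ on $\Omega$. For $z\in Z$
and any unit vector $v$, convexity of $\hK_\eta$ gives
\[
\nabla\hK_\eta(z)^\top v\leq\frac{\hK_\eta(z+\delta v)-\hK_\eta(z)}{\delta}
\leq\nabla\hK(z)^\top v+C_2\delta ,
\]
with $C_2$ independent of $N$. So $\|\nabla\hK_\eta-\nabla\hK\|\leq C_2V/N$ on $Z$,
while there are fewer than $\frac{27}{2}N^2$ edges. It remains to take $N$ of order
$1/\varepsilon$.
\end{proof}

\begin{remark}
The proof only uses that $\hK$ is of class $C^2$, even, shift invariant and
submodular. It therefore applies to every even $C^2$ function on $\mR^3$ whose
Hessian is a Laplacian matrix at each point.
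\end{remark}

\subsection{Four or more boundary nodes}

\begin{example}[Diode bridge]\label{ex:bridge}
Let $G(y)=e^y-1-y$ be the co-content of the diode $I=e^V-1$. Take two central
nodes, with potentials $p$ and $q$, and connect each of them to all $n$ boundary
nodes, using opposite orientations:
\[
K=\sum_{i=1}^nG(z_i-p)+\sum_{i=1}^nG(q-z_i).
\]
The minimum is attained at $e^p=\frac1n\sum_ie^{z_i}$ and
$e^{-q}=\frac1n\sum_ie^{-z_i}$, and it equals
\begin{equation}\label{bridge}
\hK_n(z)=n\ln\Big(\frac1{n^2}\sum_{i,l=1}^ne^{z_i-z_l}\Big).
\end{equation}
So the bridge is smooth and symmetric. Furthermore
\begin{equation}\label{osc}
-2n\ln n\leq\hK_n(z)-n\big(\max_iz_i-\min_iz_i\big)\leq0 .
\end{equation}
\end{example}

For $n=3$ the diodes of the bridge can be dispensed with, by Theorem
\ref{thm:three}. For larger $n$ they can be detected by comparing two experiments:
raising the potential of one boundary node, and raising that of half of them. Let
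$\mE$ denote the average over all sets $S$ of $\lfloor n/2\rfloor$ boundary nodes,
let $e_i$ be the $i$-th unit vector, and put
\[
\kappa_n:=\frac{\lfloor n^2/4\rfloor}{n-1},\qquad\rho:=\frac{\kappa_n}{n}.
\]
Thus $\kappa_2=\kappa_3=1$, $\kappa_4=\frac43$, and $\kappa_n>n/4$ for all $n$. By an
\emph{interconnection of symmetric $r$-terminal blocks} we mean a network obtained
from symmetric networks, each with at most $r$ boundary nodes, by identifying some
of these nodes and selecting $n$ of the resulting junctions as boundary nodes. The
blocks themselves may contain diodes.

\begin{proposition}\label{prop:test}
Let $\hK(0)=0$ and $t>0$. For a bilateral network
\begin{equation}\label{test}
\sum_{i=1}^n\hK(\rho t\,e_i)\leq\mE\,\hK(t\one_S).
\end{equation}
For an interconnection of symmetric $r$-terminal blocks, \eqref{test} holds with
the right-hand side multiplied by $r$.
\end{proposition}

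For co-contents $G_j(y)=c_j|y|$ and $n=4$, \eqref{test} is the inequality between
minimum cuts known as monogamy of mutual information \cite{HHM}. The proof below
adapts the contraction method of \cite{Bao} from cuts to convex co-contents.

\begin{proof}
Let $u^S$ be a minimizer for $t\one_S$, and define the pseudometric
$d(v,v'):=\mE\,|u^S_v-u^S_{v'}|$ on the nodes. A fraction $2\rho$ of the sets $S$
separates two given boundary nodes, so these are at distance $2\rho t$. Define the
trial potentials
\[
w^i_v:=\big(\rho t-d(v,i)\big)^+,\qquad i=1,\dots,n .
\]
The boundary part of $w^i$ is $\rho t\,e_i$, and at each node at most one of the
$w^i$ is nonzero. Moreover
\[
\sum_i|w^i_v-w^i_{v'}|\leq d(v,v').
\]
This is the triangle inequality if only one index contributes. If two indices
contribute, say $w^i_v>0$ and $w^l_{v'}>0$, the sum equals
$d(i,l)-d(v,i)-d(v',l)\leq d(v,v')$.

In a bilateral network we may take $G_j(0)=0$ for all $j$. Then $G_j$ is
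nondecreasing and superadditive on $[0,\infty)$. Together with Jensen's inequality
this gives, for the $j$-th edge $vv'$,
\[
\sum_iG_j(w^i_v-w^i_{v'})\leq G_j\big(d(v,v')\big)\leq\mE\,G_j(u^S_v-u^S_{v'}).
\]
Summing over the edges proves \eqref{test}.

For an interconnection, $\hK$ is obtained by minimizing the sum of the reduced
co-contents $F$ of the blocks over the potentials of the junctions. We may take
$F(0)=0$, and then $F\geq0$, since $F$ is even and convex. Submodularity, applied
to the pairs $x,-x$ and $x,0$, gives $F(|x|)\leq F(x)$ and $F(x^+)\leq F(x)$.
Restrict all vectors to the terminals of one block. Using also evenness, shift
invariance and convexity,
\[
F(w^i)\leq F\big(d(\cdot,i)\big)\leq\mE\,F\big(|u^S-u^S_i\one|\big)\leq\mE\,F(u^S).
\]
At most $r$ of the restricted vectors $w^i$ are nonzero. Summing over $i$ and over
the blocks completes the proof.
\end{proof}

By \eqref{osc}, for the bridge the quotient of the left-hand and the right-hand
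side of \eqref{test} tends to $n\rho=\kappa_n$ as $t\to\infty$. The inequalities of
Proposition \ref{prop:test}, applied to $\hK-\hK(0)$, are preserved under pointwise
limits. We conclude the following.

\begin{theorem}\label{thm:bridge}
Let $n\geq4$. The even function \eqref{bridge} is not a pointwise limit of reduced
co-contents of bilateral networks, of whatever size. If a bilateral network
satisfies $\hK_n\leq\hK\leq\kappa\hK_n$ on $\mR^n$, then $\kappa\geq\kappa_n$. If
$\kappa_n>r$, in particular if $n\geq4r$, then \eqref{bridge} is not even a
pointwise limit of reduced co-contents of interconnections of symmetric
$r$-terminal blocks.
\end{theorem}

By integration, the boundary currents of the bridge cannot be approximated
uniformly on compact sets either. Hence Theorem \ref{thm:three} does not extend to
four boundary nodes.

\begin{remark}
With the staircase co-content $G(y)=ny^+-y$, the bridge has reduced co-content
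exactly $n(\max_iz_i-\min_iz_i)$. For $n\geq4$ this violates \eqref{test} for every
$t>0$. The graph $K_{2,n}$ of the bridge is planar, so in Theorem \ref{thm:planar}
`circular planar' cannot be weakened to `planar'.
\end{remark}

\begin{remark}\label{rem:upper}
The loss is never more than a factor $n(n-1)$. For a symmetric network with
$\hK(0)=0$, the effective co-contents
$E_{il}(V):=\inf\{\hK(z)\mid z_i-z_l=V\}$ are even and convex, and
\[
\hK(z)\leq\sum_{i\neq l}E_{il}(z_i-z_l)\leq n(n-1)\hK(z).
\]
The second inequality is immediate. For the first, let $z^{il}$ be any vectors that
agree with $z$ at $i$ and $l$. Then $z=\bigvee_i\bigwedge_{l\neq i}z^{il}$, so that
submodularity and $\hK\geq0$ give $\hK(z)\leq\sum_{i\neq l}\hK(z^{il})$.
\end{remark}

\section{Outlook}\label{sec4}

The positive results rest on one mechanism. The values of $\hK$ on a lattice are
the orders of the minors of a totally positive matrix, and reversal of the
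potentials corresponds to taking the inverse transpose, up to signs. The matrix
factors into hyperbolic rotations, which yield bilateral edges, and diagonal
matrices, which carry all the asymmetry. Since the factorization is unique, a
symmetric behaviour leaves no room for the diagonal factors.

One case is not settled here: \emph{smooth} circular planar networks with four or
more boundary nodes. Approximating their edges by staircases preserves planarity,
but preserves symmetry only approximately, whereas Proposition \ref{prop:main}
needs \eqref{comp} exactly. A version of that proposition that is stable under
small errors, uniformly in $M$, would close this gap.

It is also open when a smooth symmetric network with three boundary nodes has an
exact finite bilateral equivalent. Finally, the worst loss for $n$ boundary nodes
lies between $\kappa_n$ and $n(n-1)$, by Theorem \ref{thm:bridge} and Remark
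\ref{rem:upper}, and its order of growth is not determined here.

\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{lemma}{0}

A matrix is \emph{totally positive} if all its minors are positive. The empty minor
is $1$. Two published results are used. The first is the case of the Grassmannian
$Gr(M,2M)$ in \cite[Theorems 3.9, 3.11 and 3.12]{SW}. To obtain the form below, give
the faces in \cite{SW} the weights $t^{X_\mu}$, and identify the Pl\"ucker
coordinate with index $I(J,J')$ in the usual way with the minor $\Delta_{J,J'}$ of
an $M\times M$ matrix.

\begin{theorem}[Speyer and Williams]\label{thm:SW}
Let $P$ be a real function on the $M$-element subsets of $[2M]$ that satisfies
\eqref{pluecker} and $P([M])=0$. Then there are totally positive $M\times M$
matrices $A(t)$, $t>0$, such that each $\Delta_{J,J'}(A(t))$ is a finite sum of
real powers of $t$, with positive coefficients and with smallest exponent
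$P(I(J,J'))$.
\end{theorem}

Let $Y_i(p,q)$ and $Q_i(s)$ be obtained from the $M\times M$ identity matrix by
placing in rows and columns $i,i+1$ the blocks
\begin{equation}\label{blocks}
\begin{bmatrix}1&0\\p&1\end{bmatrix}\begin{bmatrix}1&q\\0&1\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}\sqrt{1+s^2}&s\\s&\sqrt{1+s^2}\end{bmatrix},
\end{equation}
respectively. Let $H_i(\beta):=\diag(\beta,\dots,\beta,1,\dots,1)$, with $i$ entries
$\beta$. The sequence \eqref{word} is a reduced word for the order-reversing
permutation. The second result is therefore a special case of
\cite[Theorem 23]{FZ}; its last sentence follows from Lemma 6 and the proof of
Theorem 23 in that paper.

\begin{theorem}[Fomin and Zelevinsky]\label{thm:FZ}
The formula $A=T\,Y_{i_1}(p_1,q_1)\cdots Y_{i_L}(p_L,q_L)$, with $T$ positive
diagonal and all $p_k,q_k>0$, parametrizes the totally positive matrices
bijectively. The parameters are subtraction-free rational functions of the minors
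of $A$.
\end{theorem}

\begin{lemma}\label{lem:factor}
Formula \eqref{fact}, with $T$ positive diagonal and all $s_k,\beta_k>0$,
parametrizes the totally positive matrices bijectively. Each parameter is given by
a fixed expression in the minors of $A$, involving only positive constants, sums,
products, quotients and square roots.
\end{lemma}

\begin{proof}
For $p,q>0$ put $s:=\sqrt{pq}$, $c:=\sqrt{1+pq}$ and $\beta:=p/(cs)$. The map
$(p,q)\mapsto(s,\beta)$ is a bijection of $(0,\infty)^2$, with inverse $p=\beta cs$,
$q=s/(\beta c)$, where $c=\sqrt{1+s^2}$. From
\[
\begin{bmatrix}1&q\\p&1+pq\end{bmatrix}
=\begin{bmatrix}q/s&0\\0&c\end{bmatrix}
\begin{bmatrix}c&s\\s&c\end{bmatrix}
\begin{bmatrix}\beta&0\\0&1\end{bmatrix}
\]
we get $Y_i(p,q)=E\,Q_i(s)H_i(\beta)$, where
$E=\diag(1/\beta,\dots,1/\beta,q/s,c,1,\dots,1)$ has $q/s$ in position $i$.

Starting from Theorem \ref{thm:FZ}, make this substitution in the $k$-th factor for
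$k=L,L-1,\dots,1$. Each time, move $E$ to the far left by means of
\[
Y_l(p',q')\,E=E\,Y_l\big(p'E_{ll}/E_{l+1,l+1},\;q'E_{l+1,l+1}/E_{ll}\big),
\]
and absorb it into $T$. Every such step preserves the product and uses only the
permitted operations. It is a bijection between the sets of positive parameters,
because $E$ is determined by $(s_k,\beta_k)$. After $L$ steps the product has the
form \eqref{fact}.
\end{proof}

\end{document}
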